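# Stability of Critic Designs Using a Kernel Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Werbos showed in 1998 that the standard Critic adaptation rules face a dilemma on linear plants. HDP, DHP and GDHP have the correct equilibrium, but almost never admit a quadratic Liapunov function valid for all training states. Their Galerkinized versions admit one in the absence of noise, but noise almost always spoils their equilibrium. His new designs avoid both defects. This paper gives a short proof of the whole result. The instability statements follow from one observation about kernels, and the Galerkin bias from one identity. The proof also determines exactly which stable plants are exceptions, and covers GDHP with an arbitrary weight on the scalar error.

## 1. Introduction

The purpose of this paper is to simplify the proof of the central result of Werbos [1, sections 6, 7 and 9]. That result concerns three ways to train a Critic: Heuristic Dynamic Programming (HDP, or HDPC in continuous time), Dual Heuristic Programming (DHP), and Globalized DHP (GDHP). Each rule must face two tests. The true weights should be an equilibrium in the presence of noise, and some quadratic measure of the weight error should never increase, whatever training state is presented.

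The hard part is to exclude *every* quadratic Liapunov function for the ordinary rules. Here one fact does this for all of them. If a Liapunov function exists, then the linear map which takes its gradient to the Bellman residual must preserve certain kernels. Such a map can only be multiplication by a fixed matrix, and the restrictions on the plant follow by taking adjoints.

Section 2 will discuss earlier work. Section 3 will specify the rules and state the theorem. Sections 4 and 5 will apply the two tests to the established rules, section 6 will interpret the outcome, and section 7 will treat the new designs. No result from the references is used in the proofs.

All matrices are real. A dot denotes the Euclidean inner product, which for matrices is $L\cdot M=\operatorname{Tr}(L^TM)$. A dagger denotes the adjoint of a linear map. As in [1], a star marks true values, and angle brackets denote expectation over the noise, with the state and weights held fixed.

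## 2. Earlier Work on the Stability of Critics

### 2.1. The Original Proof and Related Results

Werbos found the bias of the Galerkinized rule in a simpler setting in 1990 [2]. Baird [3] gave divergence examples for temporal difference learning, and proposed using two independent samples to remove the bias. Tsitsiklis and Van Roy [4] proved convergence of linear temporal difference learning when the training states come from the process itself. The role of symmetry appears in Barnard [5], and in Ollivier's treatment of reversible chains [6]. Fairbank and Alonso [7] constructed divergence examples for HDP, DHP and GDHP under a greedy policy, referring to [1] for the case of a fixed policy.

The only earlier proof of the theorem that I know is the one in [1]. For HDPC and HDP, it classifies pairs of quadratic forms with nonpositive product, and then shows that a multiplier is constant across a cone of matrices. For GDHP and DHP, it introduces a matrix factor depending on the weight error. Under nonsingularity and regularity assumptions, it differentiates this factor and integrates along rays. Both branches end in calculations with four-index tensors. The bias is computed rule by rule, with fourth moments of the noise in the HDP case. None of these steps is needed below.

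### 2.2. Sources of the Ideas Used Here

I retain Werbos's plan of first determining the gradient of the Liapunov function and then using the symmetry of its Hessian. The positive results use his squared-error Liapunov function and the independence argument of [1,3].

The two lemmas are elementary forms of known facts. Lemma 5.3.1 is a version of the fact that a matrix with semidefinite symmetric part has the same kernel as its transpose. Lemma 5.3.2 belongs to the theory of local multipliers; see Johnson [8], and Brešar and Šemrl [9] for related arguments with idempotents. Section 4.2 rests on the familiar observation that a sampled squared Bellman error contains a variance term [10]. The contribution here is the reduction of Werbos's theorem to these facts, and the sharper conclusions which result.

## 3. Critic Adaptation Rules for Linear Plants

### 3.1. The Plants and the Critics

The controller is held fixed. In discrete time, a state $x\in\mathbb R^n$ has successor

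$$y=Ax+w,\qquad w\sim N(0,Q),$$

and cost $x^TVx$, with $V$ symmetric. The *deterministic case* is $Q=0$. In continuous time the plant is $\partial_t x=Ax$, and, as in [1], only the deterministic case is analyzed. Define the Bellman operator by

$$B(M)=M-A^TMA\quad\text{(discrete time)},\qquad B(M)=-A^TM-MA\quad\text{(continuous time)}.\tag{1}$$

Its adjoint is obtained by exchanging $A$ and $A^T$.

The true weights are a symmetric solution $C^*$ of $B(C^*)=V$, which we assume to exist. It always exists if $A$ is *stable*, meaning that its eigenvalues lie in the open unit disk or the open left half-plane, respectively.

The Critic weights $C$ range over a space $\mathcal W$. For DHP this consists of all $n\times n$ matrices, and for the other methods it consists of the symmetric ones. The weight error is $M=C-C^*$.

### 3.2. Error Signals

Fix a symmetric positive definite matrix $\Omega$ and a scalar $\Omega_0\ge0$. The scalar and vector errors are

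$$e_0=x^TVx+y^TCy-x^TCx-\operatorname{Tr}(C^*Q),\qquad e_1=\Omega^{1/2}(Vx+A^TCy-Cx).\tag{2}$$

Each method has an error $e$, equal to a target minus the Critic's present output $P_xC$:

| Method | Error $e$ | Output $P_xC$ |
|---|---|---|
| HDPC | $x^T(V+A^TC+CA)x$ | $x^TCx$ |
| HDP | $e_0$ | $x^TCx$ |
| DHP | $e_1$ | $\Omega^{1/2}Cx$ |
| GDHP | $(\Omega_0^{1/2}e_0,\ e_1)$ | $(\Omega_0^{1/2}x^TCx,\ \Omega^{1/2}Cx)$ |

In each case $e$ is affine in $C$. For fixed $x$ we may therefore write

$$e=b-D_wC=e^*-D_wM,\tag{3}$$

where $D_w$ is linear, $b$ does not depend on $w$, and $e^*$ is the error at $C=C^*$. Setting $w=0$ gives $D_0=P_xB$. In the deterministic case $e^*=0$. In the stochastic case, the equation $B(C^*)=V$ gives

$$e_0^*=2x^TA^TC^*w+w^TC^*w-\operatorname{Tr}(C^*Q),\qquad e_1^*=\Omega^{1/2}A^TC^*w.\tag{4}$$

Thus $\langle e^*\rangle=0$ always.

### 3.3. Pure, Galerkinized and New Rules

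In the limit of small learning rates used in [1], every rule takes the form

$$\partial_tM=K^\dagger e,\tag{5}$$

up to a positive constant. There are three choices of $K$.

1. The **pure** rules differentiate only the present output: $K=P_x$.
2. The **Galerkinized** rules differentiate the whole error: $K=D_w$.
3. The **new** rules differentiate the whole error at a separately generated successor $Ax+w'$: $K=D_{w'}$. Here $w'$ is independent of $w$, has finite variance, and vanishes when $Q=0$. For a *two-sample* rule, $w'$ is an independent copy of $w$.

In the deterministic case, the pure rules become

$$\partial_tM=-P_x^\dagger P_xB(M).\tag{6}$$

For HDPC and HDP, the right side is $-(x^TB(M)x)\,xx^T$. For DHP it is $-\Omega B(M)xx^T$, and for GDHP with $\Omega_0=0$ it is the symmetric part of that matrix. Up to positive constants, these are equations 65, 73, 105 and 106 of [1].

### 3.4. The Two Tests and the Theorem

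A rule has **correct equilibrium** if $\langle\partial_tM\rangle=0$ at $M=0$ for every $x$.

A rule is **q-stable** if there is a self-adjoint positive definite map $T$ on $\mathcal W$ such that $\Lambda(M)=\frac12M\cdot T(M)$ satisfies $\langle\partial_t\Lambda\rangle\le0$ for all $M$ and $x$. The map $T$ may depend on the plant and the rule, but not on $x$.

**Theorem.**

**(a)** *Pure HDP, DHP and GDHP have correct equilibrium. In the deterministic case, for any $A$, pure HDPC is q-stable only if $A^T=A$, and pure HDP, DHP and GDHP are q-stable only if $A^T=\pm A$. Thus for $n\ge2$ all four fail to be q-stable for almost every $A$. For stable $A$, these conditions are also sufficient.*

**(b)** *All four Galerkinized rules are q-stable in the deterministic case. The three discrete-time ones lack correct equilibrium whenever $A^TC^*Q\ne0$. For each $Q\neq0$, this happens for almost every $(A,V)$.*

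**(c)** *The new versions of HDP, DHP and GDHP have correct equilibrium, and are q-stable in the deterministic case. The two-sample versions are q-stable for every $Q$.*

This contains the conclusions of [1]. The necessary conditions derived there are that $A$ be symmetric for HDPC, normal for HDP and for GDHP with $\Omega_0=0$, and either symmetric or antisymmetric off the diagonal for DHP.

## 4. When Are the True Weights an Equilibrium?

### 4.1. The Pure Rules

Whenever $K$ is independent of $w$, equations 3 and 5 and the identity $\langle e^*\rangle=0$ give

$$\langle\partial_tM\rangle=-\langle K\rangle^\dagger\langle D_w\rangle M.\tag{7}$$

This vanishes at $M=0$. Since $P_x$ is not random, the pure rules have correct equilibrium.

### 4.2. The Galerkinized Rules

It is enough to compute the component of the mean update along $C^*$. Equation 3 gives $D_wC^*=b-e^*$. Therefore, at $M=0$,

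$$C^*\cdot\langle\partial_tM\rangle=\langle(D_wC^*)\cdot e^*\rangle=\langle(b-e^*)\cdot e^*\rangle=-\langle|e^*|^2\rangle.\tag{8}$$

Correct equilibrium thus requires $e^*=0$ for every $x$ and every $w$ in the support of the noise, which is the range of $Q$. Comparing $w$ with $-w$ in equation 4, we obtain $A^TC^*Q=0$.

The determinant of $B$ on symmetric matrices is a polynomial in $A$, equal to 1 at $A=0$. So for almost every $A$, both $A$ and $B$ are invertible, and then $C^*=B^{-1}(V)$ is invertible for almost every $V$. For such plants, $Q\ne0$ implies $A^TC^*Q\ne0$.

## 5. When Does a Quadratic Liapunov Function Exist?

### 5.1. Introduction and Summary

This section concerns the deterministic case. Section 5.2 will settle the Galerkinized rules. Section 5.3 will show that, for a q-stable pure rule, $B$ equals $T$ followed by multiplication by a constant matrix. Sections 5.4 to 5.6 will deduce the restrictions on $A$, and section 5.7 will prove the converse.

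### 5.2. Q-Stability of the Galerkinized Rules

Here $\partial_tM=-D_0^\dagger D_0M$. The function $\Lambda=\frac12|M|^2$ satisfies $\partial_t\Lambda=-|D_0M|^2\le0$. Together with section 4.2, this proves part (b).

### 5.3. Mathematical Preliminaries for the Pure Rules

**5.3.1. Lemma on Kernels.** *Let $P:\mathcal W\to\mathbb R^m$ and $G:\mathcal W\to\mathcal W$ be linear, with $P(L)\cdot P(GL)\ge0$ for all $L$. Then $P(L)=0$ implies $P(GL)=0$.*

Proof: Suppose $P(L)=0$. The hypothesis, applied to $GL+sL$, reads

$$P(GL)\cdot P(G^2L)+s\,|P(GL)|^2\ge0.$$

This holds for every real $s$, so $P(GL)=0$. QED.

**5.3.2. Lemma on Multiplication.** *Let $H:\mathcal W\to\mathcal W$ be linear, and suppose that $Lx=0$ implies $H(L)x=0$, for all $L\in\mathcal W$ and $x\in\mathbb R^n$. Then $H(L)=RL$, where $R=H(I)$. If $\mathcal W$ is the space of symmetric matrices, $R$ is a multiple of $I$.*

Proof: If $Lx=\lambda x$, the hypothesis applied to $L-\lambda I$ gives $H(L)x=\lambda Rx=RLx$. Hence $H(L)=RL$ whenever $L$ has a basis of real eigenvectors. Such matrices span $\mathcal W$, since they include all symmetric matrices and, in the unrestricted case, the idempotents $E_{ii}+E_{ij}$ with $i\neq j$. (Here $E_{ij}$ are the matrix units.)

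In the symmetric case, $Rxx^T=H(xx^T)$ is symmetric for every $x$. So every nonzero $x$ is an eigenvector of $R$, and $R$ is scalar. QED.

**5.3.3. The Form of the Liapunov Function.** Suppose that a pure rule is q-stable. Put $G=BT^{-1}$ and $L=T(M)$. By equation 6,

$$0\le-\partial_t\Lambda=P_x(L)\cdot P_x(GL)\qquad\text{for all }L\text{ and }x.$$

By Lemma 5.3.1, $G$ maps the kernel of each $P_x$ into itself.

For DHP and GDHP, this kernel is $\{L:Lx=0\}$, whatever $\Omega$ and $\Omega_0$ are. So Lemma 5.3.2 applies to $G$.

For HDPC and HDP, the kernel is the orthogonal complement of $xx^T$. Thus $G^\dagger(xx^T)$ is a multiple of $xx^T$ for every $x$. By the spectral theorem, a symmetric $L$ with $Lx=0$ is a linear combination of matrices $zz^T$ with $z\perp x$. The same is then true of $G^\dagger(L)$, so $G^\dagger(L)x=0$. Lemma 5.3.2 shows that $G^\dagger$ is scalar, and hence so is $G$.

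In all four cases there is therefore a fixed matrix $R$ with

$$B(M)=R\,T(M)\qquad\text{for all }M.\tag{9}$$

**For HDPC, HDP and GDHP, the matrix $R$ is scalar, and so $B=B^\dagger$.**

### 5.4. Q-Instability of HDPC

The equation $B=B^\dagger$ says that $S=A-A^T$ commutes with every symmetric matrix. Applying $Sxx^T=xx^TS$ to $x$ gives $|x|^2Sx=(x^TSx)x=0$. Hence $A^T=A$.

### 5.5. Q-Instability of HDP and GDHP

Evaluating $B=B^\dagger$ at $xx^T$ gives

$$(A^Tx)(A^Tx)^T=(Ax)(Ax)^T.$$

Thus each $x$ lies in the kernel of $A^T-A$ or in the kernel of $A^T+A$. A vector space is not the union of two proper subspaces, so $A^T=\pm A$.

### 5.6. Q-Instability of DHP

Assume $A^T\ne A$. We will show that $A^T=-A$.

First, $R$ is invertible. Otherwise, take $u\ne0$ with $u^TR=0$. Equation 9 gives $u^TB(uv^T)=0$ for all $v$, that is, $|u|^2I=(u^TAu)A$. This would make $A$ scalar. In particular, the matrix $N=RA$ is nonzero.

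The adjoint of equation 9 is $B^\dagger(M)=T(R^TM)$. Therefore $B(R^TM)=R\,B^\dagger(M)$, which by equation 1 means

$$NMA^T-N^TMA=(R-R^T)M.$$

Put $M=uv^T$ and multiply on the left by $z^T$. Since $v$ is arbitrary,

$$(z^TNu)\,A^T-(u^TNz)\,A=\big(z^T(R-R^T)u\big)\,I\qquad\text{for all }u,z.\tag{10}$$

The choice $z=u$ gives $(u^TNu)(A^T-A)=0$, so $N^T=-N$. The left side of equation 10 is then $(z^TNu)(A+A^T)$. Since $N\ne0$, there is a scalar $a$ with

$$A+A^T=aI,\qquad R-R^T=aN.\tag{11}$$

This already gives the conclusion of [1]. To see that $a=0$, let $\tau=R^T\cdot T(R^T)>0$. By equation 9, $\tau=\operatorname{Tr}B(R^T)=\operatorname{Tr}(R+NA)$. Equation 11 now gives

$$a\tau=\operatorname{Tr}\big(R(A+A^T)+(R-R^T)A\big)=2\operatorname{Tr}N=0.$$

Hence $A^T=-A$.

### 5.7. The Exceptional Plants

Let $A$ be stable and satisfy the relevant condition in part (a). Then $B$ is self-adjoint, and it is also positive definite. In continuous time this holds because $A$ is negative definite, so that $M\cdot B(M)=-2\operatorname{Tr}(MAM)>0$ for $M\neq0$. In discrete time $A$ is normal, so its operator norm is less than 1, and $M\cdot B(M)\ge(1-\|A\|^2)|M|^2$.

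We may therefore take $T=B$. Equation 6 gives $\partial_t\Lambda=-|P_xB(M)|^2\le0$. This completes part (a).

## 6. What the Two Tests Show

The two failures have different causes. In a pure rule, $K$ ignores the effect of the weights on the target. For HDPC, HDP and GDHP on a stable plant, this leaves only multiples of $B$ as candidates for the Hessian $T$, and $B$ is rarely self-adjoint. As in [1], the conclusion concerns quadratic Liapunov functions; it does not by itself assert that the weights diverge.

In a Galerkinized rule, $K$ accounts for the target, but it shares its noise with $e$. Equation 8 measures the resulting correlation. The remedy is to keep the derivative of the target and evaluate it without using that noise.

## 7. The New Designs Pass Both Tests

### 7.1. Proof of Part (c)

For a new rule, $K=D_{w'}$ is independent of $w$, so equation 7 gives correct equilibrium. When $Q=0$, the rule coincides with the Galerkinized rule, and section 5.2 gives q-stability. For a two-sample rule, $\langle K\rangle=\langle D_w\rangle$ for every $Q$. With $\Lambda=\frac12|M|^2$, equation 7 then yields

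$$\langle\partial_t\Lambda\rangle=-\big|\langle D_w\rangle M\big|^2\le0.$$

This completes the proof of the theorem. QED.

### 7.2. The Named Variants

In the terminology of [1, section 9], HDP2 and GDHP2 are the two-sample rules. HDP0 and GDHP0, the two designs recommended there, use the mean forecast $Ax$ and correspond to $w'=0$. For DHP2 and DHP0, [1] displays only the target. I read their updates in the same way as its equation 213 for GDHP, which gives equation 5 above.

The argument applies equally to any other fixed forecast which is exact in the deterministic case. It therefore covers the variants labeled "02," once their forecaster has that property and is held fixed.
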